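# Minimax Multi-Fidelity Covariance Estimation in the Bures–Wasserstein Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic minimax error of estimating a $d\times d$ covariance matrix from $n$ high-fidelity samples and one coupled surrogate. The two models are jointly Gaussian, $d/n$ converges to a positive constant, and their relative discrepancy tends to zero in operator norm. The minimax mean-squared error is an explicit Marchenko–Pastur integral, and it is the same in the log-Euclidean and affine-invariant metrics. It is attained by a control variate in the Bures–Wasserstein geometry, combined with data-driven shrinkage. This estimator has a closed form and is positive definite even when $n<d$. The Euclidean, log-Euclidean and affine-invariant control variates are strictly suboptimal for every fixed weight and ridge. For $d/n<1$, their error can exceed the optimum by an arbitrarily large factor.

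## 1. Introduction

The sample covariance of $n$ Gaussian vectors in $\mathbb R^d$ has relative mean-squared error (MSE) of order $d^2/n$, and it is singular for $n<d$. When each sample is an expensive simulation, $n$ is often no larger than $d$. Further information must then come from cheaper models.

**Multi-fidelity estimation** A control variate runs a cheap surrogate on the same inputs as the expensive model, and on many more (Peherstorfer et al., 2016). For covariance matrices, the required subtraction can destroy definiteness. Maurais et al. (2023a) resolve this by subtracting in the log-Euclidean geometry, and Maurais et al. (2023b) use regression in the affine-invariant geometry.

Other approaches use Gaussian missing-data likelihoods and conjugate priors (Anderson, 1957; Chartier & Wandelt, 2022), or entrywise weights and localization (Destouches et al., 2023; Hadzhiyska & White, 2026). Dai et al. (2026) study structured weights for high-dimensional means. To our knowledge, no earlier work identifies the best possible error over all covariance estimators when $n$ is comparable to $d$.

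**Choice of geometry and shrinkage** Maurais et al. (2023a) select their geometry on computational grounds. Their guarantee requires $n>d$, and they leave shrinkage in high dimensions to future work. This raises two questions: does statistics prefer a geometry, and how should a control variate be shrunk? A first-order analysis with $n\gg d$ cannot separate the geometries, because they share the same linearization there.

**Our contribution: A minimax geometry** We show that both questions have the same answer. One should add a ridge to the two small-sample covariance matrices and compute the optimal transport map between them. That map is then applied to the large-sample surrogate covariance.

**Summary of main contributions** We treat one surrogate, Gaussian data, proportional dimension and small discrepancy, as specified in Section 2.

**(a)** We find the exact asymptotic minimax MSE over all estimators, for every limit of $d/n$ in $(0,\infty)$ (Theorem 3.2).

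**(b)** We attain it with an explicit, affine-equivariant, positive definite estimator that needs no pilot samples. The proof rests on an inequality for the Marchenko–Pastur law (Proposition 3.3).

**(c)** Among rules with a spectral linearization, only that of the Bures–Wasserstein rule is minimax (Theorem 3.5).

## 2. Multi-Fidelity Covariance Estimation in High Dimensions

Let $x,y\in\mathbb R^d$ be the centered high-fidelity and surrogate outputs, with positive definite covariances $\Sigma$ and $\Sigma_1$. From i.i.d. pairs we observe $x_1,\dots,x_n$ and $y_1,\dots,y_N$, where $N\ge n$. The sample covariances are $\hat\Sigma^{(0)}_n$, $\hat\Sigma^{(1)}_n$ and $\hat\Sigma^{(1)}_N$. We allow $N=\infty$, meaning that $\Sigma_1$ is known.

The log-Euclidean multi-fidelity (LEMF) estimator is
$$\operatorname{Exp}\big(\operatorname{Log}\hat\Sigma^{(0)}_n+\alpha(\operatorname{Log}\hat\Sigma^{(1)}_N-\operatorname{Log}\hat\Sigma^{(1)}_n)\big).$$
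Omitting Exp and Log gives the Euclidean (EMF) estimator. We measure error by
$$d_{\rm LE}(P,Q)=\|\operatorname{Log}P-\operatorname{Log}Q\|_F,\qquad d_{\rm Aff}(P,Q)=\|\operatorname{Log}(Q^{-1/2}PQ^{-1/2})\|_F .$$
These satisfy $d_{\rm LE}\le d_{\rm Aff}$ (Bhatia, 2007, Ch. 6). We write $\|\cdot\|$ for the operator norm.

**Fidelity of the surrogate** Define
$$C=\operatorname{Cov}\big[\Sigma_1^{-1/2}(x-y)\big],\qquad D=\big\|(\Sigma_1^{-1/2}\Sigma\Sigma_1^{-1/2})^{1/2}-I\big\|_F^2 .$$
The mean-squared relative discrepancy is $\operatorname{Tr}C$. Its part $D$ is the squared Wasserstein distance between the whitened Gaussian laws, and measures how far the surrogate's distribution is from the truth. The rest, $\operatorname{Tr}C-D\ge0$, measures how imperfectly the samples are coupled.

Let $\mathcal P(a,b)$ be the class of jointly Gaussian models with
$$D\le a\delta^2d,\qquad \operatorname{Tr}C-D\le b\delta^2d,\qquad \|C\|\le K^2\delta^2. \tag{1}$$
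Here $a,b>0$ and $K^2\ge4a+b$ are fixed. The condition number of $\Sigma$ is unrestricted.

**Asymptotic regime** All limits are taken as
$$d\to\infty,\qquad \frac dn\to\gamma\in(0,\infty),\qquad \delta\to0,\qquad \frac{d}{N\delta^2}\to\nu\in[0,\infty). \tag{2}$$
The discrepancy $\delta$ may decay at any rate. Throughout, $\lambda,\lambda'$ are independent Marchenko–Pastur variables with ratio $\gamma$, and $s=\lambda+\lambda'$. Each has mean $1$, variance $\gamma$, and an atom of mass $(1-1/\gamma)_+$ at zero.

## 3. Bures–Wasserstein Multi-Fidelity (BWMF) Covariance Estimator

### 3.1. Bures–Wasserstein Geometry and its Benefits

For $B_0,B_1\succ0$, the equation $TB_1T=B_0$ has the unique positive definite solution
$$T=B_1^{-1/2}\big(B_1^{1/2}B_0B_1^{1/2}\big)^{1/2}B_1^{-1/2}. \tag{3}$$
This is the optimal transport map from $N(0,B_1)$ to $N(0,B_0)$, and it generates the Bures–Wasserstein geodesic between them (Olkin & Pukelsheim, 1982; Bhatia et al., 2019). It acts on any third covariance by congruence, which preserves definiteness.

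Zadeh et al. (2016) use a regularized equation of this form for metric learning. Our ridge is a scaled target in the manner of Ledoit & Wolf (2004).

### 3.2. Bures–Wasserstein Multi-Fidelity Estimation

Put $V=(\hat\Sigma^{(1)}_N)^{1/2}$ and
$$S_\ell=V^{-1}\hat\Sigma^{(\ell)}_nV^{-1}\quad(\ell=0,1),\qquad u=\operatorname{Tr}(S_0-S_1)/d .$$
For $\tau>0$, let $T$ be given by (3) with
$$B_1=S_1+\tfrac\tau2I,\qquad B_0=S_0+\tfrac\tau2e^uI .$$
The estimator is
$$\hat\Sigma^{\rm BWMF}=VT^2V. \tag{4}$$

The ridge is chosen from the same data. Compute
$$t_1=\frac1{nd}\sum_{i\le n}\big|V^{-1}\big(x_i-(1+\tfrac u2)y_i\big)\big|^2,\qquad t_2=\frac1d\|S_0-(1+u)S_1\|_F^2,$$
$$\hat a=\frac14\Big(t_2-\frac{2d}{n}t_1\Big),\qquad \hat b=t_1-\hat a .$$
Fix a small safeguard $\varepsilon\in(0,1)$. Let $\hat\tau$ be $d\hat b/(n\hat a)$ clipped to $[\varepsilon,1/\varepsilon]$, with $\hat\tau=1/\varepsilon$ if $\hat a\le0$.

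**Proposition 3.1.** *If $\hat\Sigma^{(1)}_N$ is invertible, then $\hat\Sigma^{\rm BWMF}$ is positive definite for every $n\ge1$. Multiplying all samples by an invertible $M$ replaces it by $M\hat\Sigma^{\rm BWMF}M^\top$. Moreover,*
$$\|\operatorname{Log}T^2\|\le(1+2/\tau)\|S_0-S_1\|. \tag{5}$$

### 3.3. The MSE of the BWMF Estimator

Define
$$\varphi_\gamma(a,b)=4\,\mathbb E\Big[\frac{\gamma ab}{as+\gamma b}\Big],\qquad \tau^\star=\frac{\gamma b}{a}.$$

**Theorem 3.2.** *In the regime (2), for either $\operatorname{dist}=d_{\rm LE}$ or $\operatorname{dist}=d_{\rm Aff}$,*
$$\inf_{\hat\Sigma}\ \sup_{\mathcal P(a,b)}\ \frac{\mathbb E\operatorname{dist}(\hat\Sigma,\Sigma)^2}{\delta^2d}\ \longrightarrow\ \varphi_\gamma(a,b)+\nu .$$
*The infimum is over all positive definite estimators. The estimator (4) with ridge $\hat\tau$ attains this limit for every $(a,b)$ with $\tau^\star\in[\varepsilon,1/\varepsilon]$, without knowing $a$, $b$, $\delta$ or $K$.*

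The upper bound extends to *linear models* satisfying (1). In these, $(x,y)$ is a linear image of a vector $\xi\in\mathbb R^{2d}$ with independent, centered, unit-variance and uniformly sub-Gaussian entries. For such models, the expectation is taken outside an event of probability $O(e^{-cd})$.

The lower bound uses a Gaussian least favorable prior, following Pinsker (1980) and Dicker (2016). The upper bound must also deal with rotations. If $x$ is a small rotation of the whitened $y$, the true covariances agree but the sample covariances do not. The next inequality shows that a rotation is never more harmful to (4) than independent noise of the same size.

**Proposition 3.3.** *For all $\gamma,\tau>0$,*
$$\mathbb E\frac{(\lambda-\lambda')^2}{(s+\tau)^2}\le\gamma\,\mathbb E\frac{s}{(s+\tau)^2}.$$

We also obtain the minimax error when only the total discrepancy is prescribed. Extend $\varphi_\gamma$ continuously by $\varphi_\gamma(a,0)=4a(1-1/\gamma)_+^2$ and $\varphi_\gamma(0,b)=0$.

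**Corollary 3.4.** *Consider Gaussian models with $\operatorname{Tr}C\le\delta^2d$ and $\|C\|\le K^2\delta^2$, where $K\ge2$. In the regime (2), the minimax MSE in either metric is $(\psi(\gamma)+\nu+o(1))\delta^2d$, where*
$$\psi(\gamma)=\max_{0\le a\le1}\varphi_\gamma(a,1-a).$$
*The limiting worst-case MSE of BWMF tends to this value as $\varepsilon\downarrow0$. We have $\psi(\gamma)\sim2\gamma$ as $\gamma\to0$, and $\psi(\gamma)=4(1-1/\gamma)^2$ for $\gamma\ge4$.*

### 3.4. Optimal Sample Allocation for the BWMF

Suppose that samples cost $c_0$ and $c_1$, and that the budget is $B$. The leading term in Corollary 3.4 becomes
$$\delta^2d\,\psi(d/n)+\frac{c_1d^2}{B-c_0n}, \tag{6}$$
with $\psi(\infty)=4$. Allocation is therefore a one-dimensional minimization.

We have $\psi(d/n)\ge4(1-n/d)_+^2$, with equality for $n\le d/4$. Differentiating the resulting convex lower bound at $n=0$ shows that (6) is minimized there exactly when
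$$B\le\frac d\delta\sqrt{c_0c_1/8}.$$
Below this budget, (6) spends everything on the surrogate. The classical allocation instead gives a fixed share of every budget to the high-fidelity model.

### 3.5. Discussion of the BWMF Estimator

**Comparison of geometries** Take $N=\infty$ and $\Sigma_1=I$. For a symmetric function $k$, let $k(S)[M]$ multiply the entries of $M$, in an eigenbasis of $S$, by $k(\lambda_i,\lambda_j)$.

We say that an estimator *has kernel $k$* if, uniformly over the models in $\mathcal P(a,b)$ with $\Sigma_1=I$,
$$\big\|\operatorname{Log}\hat\Sigma-k(S_1)[S_0-S_1]-G\big\|_F=o_P(\delta\sqrt d).$$
Here $G$ may be any function of the surrogate samples. The kernel must be continuous on $\mathcal I^2$, for a compact interval $\mathcal I$ that contains the spectrum of $S_1$ with probability tending to one.

Fix a weight $\beta$ and a ridge $\theta\ge0$, and put $B_\ell=S_\ell+\theta I$. Taylor expansion gives the kernels below. The last three rows require $\theta>0$ if $\gamma\ge1$.

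| Geometry | Control variate | Kernel |
|---|---|---|
| Euclidean | $I+\beta(B_0-B_1)$, truncated if indefinite | $\beta$ |
| Log-Euclidean | $\operatorname{Exp}(\beta[\operatorname{Log}B_0-\operatorname{Log}B_1])$ | $\beta\dfrac{\log(\lambda+\theta)-\log(\lambda'+\theta)}{\lambda-\lambda'}$ |
| Affine-invariant | $(B_1^{-1/2}B_0B_1^{-1/2})^\beta$ | $\dfrac{\beta}{\sqrt{(\lambda+\theta)(\lambda'+\theta)}}$ |
| Bures–Wasserstein | $T^2$, where $TB_1T=B_0$ | $\dfrac{2}{\lambda+\lambda'+2\theta}$ |

EMF and LEMF with deterministic weights $\alpha=1+O(\delta)$ have the first two kernels, with $\beta=1$ and $\theta=0$. Their terms proportional to $1-\alpha$ belong to $G$.

**Theorem 3.5.** *In the regime (2) with $N=\infty$, an estimator with kernel $k$ satisfies*
$$\liminf\ \sup_{\mathcal P(a,b)}\frac{\mathbb E\,d_{\rm LE}(\hat\Sigma,\Sigma)^2}{\delta^2d}\ \ge\ a\,\mathbb E(ks-2)^2+\gamma b\,\mathbb E[k^2s], \tag{7}$$
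*where $k=k(\lambda,\lambda')$. The right side equals*
$$\varphi_\gamma(a,b)+a\,\mathbb E\Big[s(s+\tau^\star)\Big(k-\frac2{s+\tau^\star}\Big)^2\Big]. \tag{8}$$
*For the first three rows of the table, both the excess term in (8) and $\mathbb E(ks-2)^2$ are bounded away from zero, uniformly in $\beta$ and $\theta$.*

**Interpretation** The three non-Euclidean rules divide by the logarithmic, geometric and arithmetic means of two sample eigenvalues. When $n\gg d$, all these eigenvalues are near one and the means agree. When $n\asymp d$, the eigenvalues spread out, and only the arithmetic mean is optimal.

## 4. Examples

The following comparisons are analytical and take $\nu=0$.

**Tightly coupled models** For $\gamma<1$ we have $\mathbb E[1/s]\le\frac12\mathbb E[1/\lambda]=1/(2-2\gamma)$. Hence $\varphi_\gamma(a,b)\le2\gamma b/(1-\gamma)$, whatever the value of $a$. By Theorem 3.5, the other three geometries have worst-case error at least a positive multiple of $a$. Their ratio to the optimum diverges as $b/a\to0$.

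**About one sample per dimension** The LEMF kernel satisfies $k\ge2/s$, so (7) is at least $4\gamma b\,\mathbb E[1/s]$. This diverges as $\gamma\uparrow1$, because the density at $\gamma=1$ behaves like $\lambda^{-1/2}$ near zero. In contrast, $\varphi_\gamma(a,b)<4a$ for every $\gamma$.

**Fewer samples than dimensions** At $n=d/4$, LEMF is undefined. On the class of Corollary 3.4, the normalized worst-case MSE is at least $8$ for EMF. It is $4$ for the surrogate alone, and the minimax value is $9/4$.

## 5. Conclusions

In high dimensions, the geometry of a control variate affects its leading-order error. For accurate Gaussian surrogates, the Bures–Wasserstein rule with a ridge is asymptotically minimax among all estimators. Exact minimax errors for several surrogates, or for a discrepancy that does not tend to zero, remain open.

## A. Proof of Proposition 3.1

Definiteness follows from $B_0,B_1\succ0$.

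After multiplication by $M$, the matrix $V$ becomes $MVO$ for an orthogonal $O$. Thus $S_\ell$ and $T$ become $O^\top S_\ell O$ and $O^\top TO$, while $u,t_1,t_2$ are unchanged. This gives equivariance.

Put $t=(1+2/\tau)\|S_0-S_1\|$. Both matrices $S_\ell+\frac\tau2I$ dominate $\frac\tau2I$, and $|u|\le\|S_0-S_1\|$. Hence $e^{-t}B_1\preceq B_0\preceq e^tB_1$. Operator monotonicity of the square root in (3) gives $e^{-t/2}I\preceq T\preceq e^{t/2}I$. ∎

## B. Proof of Proposition 3.3

Let $f(t)=\mathbb Ee^{-t\lambda}$ and $g=-f'$. Their Laplace transforms are $m(z)=\mathbb E(\lambda+z)^{-1}$ and $1-zm(z)$.

The Marchenko–Pastur equation is $\gamma zm^2+(z+1-\gamma)m=1$ (Bai & Silverstein, 2010, Ch. 3). It can be rearranged as $m-(1-zm)=\gamma m(1-zm)$. Inverting the transform gives
$$f-g=\gamma\,f*g,\qquad\text{where } (f*g)(t)=\int_0^tf(v)g(t-v)\,dv .$$
Differentiation gives $f''=(1+\gamma)g-\gamma\,g*g$. Combining the two identities,
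$$ff''-g^2-\gamma fg=\gamma\big[g\,(f*g)-f\,(g*g)\big].$$
At the point $t$, the bracket equals
$$\int_0^tg(t-v)\big[g(t)f(v)-f(t)g(v)\big]\,dv .$$
Since $f$ is log-convex, $g/f$ is nonincreasing, and the integral is nonpositive. Therefore
$$\mathbb E[(\lambda-\lambda')^2e^{-ts}]=2(ff''-g^2)\le2\gamma fg=\gamma\,\mathbb E[se^{-ts}].$$
Multiply by $te^{-\tau t}$ and integrate over $t>0$. ∎

## C. Proof of Theorem 3.2: Upper Bound

We work with linear models, which include the Gaussian ones. Matrix $O(\cdot)$ terms are in operator norm. It suffices to bound $d_{\rm Aff}$, so by Proposition 3.1 we may assume $\Sigma_1=I$.

Write $x=(I+E)y+e$, where $e$ is uncorrelated with $y$ and has covariance $\Gamma$. Then $C=EE^\top+\Gamma$. Split $E=\mu I+H+A$, with $H$ symmetric and traceless and $A$ antisymmetric. All three terms are $O(\delta)$, and
$$\Sigma=I+2(\mu I+H)+O(\delta^2).$$
Consequently,
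$$D=d\mu^2+\|H\|_F^2+O(\delta^3d),\qquad \operatorname{Tr}C-D=\|A\|_F^2+\operatorname{Tr}\Gamma+O(\delta^3d).$$
To bound the supremum over the class, it suffices to treat sequences of models along which
$$(\|H\|_F^2,\ \|A\|_F^2,\ \operatorname{Tr}\Gamma)/(\delta^2d)\to(h,r,q).$$
By (1), $h\le a$ and $r+q\le b$.

Set
$$S=\frac1n\sum_{i\le n}y_iy_i^\top,\qquad J=\frac1n\sum_{i\le n}(e_iy_i^\top+y_ie_i^\top),\qquad R=AS-SA+J .$$
Let $\Xi=[\xi_1,\dots,\xi_n]$. We have $y=M_1\xi$ and $e=\delta M_2\xi$, with $\|M_1\|=1$ and $\|M_2\|\le K$. For a large constant $L$, the event
$$\mathcal G=\{\|\Xi\|\le L\sqrt n,\ \|V^2-I\|\le L\delta\}$$
has probability $1-O(e^{-cd})$ (Vershynin, 2018, Thm. 4.6.1). On this event,
$$S_1=S+O(\delta),\qquad S_0-S_1=2\mu S+HS+SH+R+O(\delta^2). \tag{9}$$

**Lemma C.1.** *Let $X$ be $d^{-1}$ times the trace of a product of fixed length. Suppose each factor is $\Xi\Xi^\top/n$ or a deterministic matrix of bounded norm. Then $\operatorname{Var}X=O(1/d)$. Replacing $\Xi$ by a standard Gaussian matrix changes $\mathbb EX$ by $O(d^{-1/2})$.*

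*Proof.* Differentiating in one entry of $\Xi$ produces traces that each contain a rank-one factor. For $j=1,2,3$, the $j$th derivative is therefore at most $d^{-1}n^{-j/2}$ times a fixed polynomial in $\|\Xi\|/\sqrt n$. This polynomial has bounded moments, also when some entries are made Gaussian or one is moved toward zero.

There are $2dn$ entries. The Efron–Stein inequality with $j=1$ gives the variance bound. Lindeberg replacement with $j=3$ gives the comparison (Chatterjee, 2006). ∎

**Lemma C.2.** *For continuous symmetric $k_1,k_2$ on $[0,\infty)^2$, in probability,*
$$\frac{\|k_1(S)[H]+k_2(S)[R]\|_F^2}{\delta^2d}\to\mathbb E\big[hk_1^2+k_2^2\big(r(\lambda-\lambda')^2+q\gamma s\big)\big].$$

*Proof.* On $\mathcal G$ the spectrum of $S$ is bounded, and $\|k(S)[M]\|_F\le\sup|k|\,\|M\|_F$. By uniform approximation we may take $k_1,k_2$ to be polynomials. By Lemma C.1, it then suffices to compute the expectation for Gaussian data.

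In that case $S=U\Lambda U^\top$, with $U$ Haar distributed and independent of $\Lambda$. Also, $e$ is independent of $y$. Write $\tilde M=U^\top MU$. For $i\ne j$,
$$\mathbb E\tilde H_{ij}^2=\frac{\|H\|_F^2}{(d-1)(d+2)},\qquad \mathbb E\tilde A_{ij}^2=\frac{\|A\|_F^2}{d(d-1)},\qquad \mathbb E\tilde H_{ij}\tilde A_{ij}=0 .$$
The first identity follows from irreducibility of the orthogonal action on traceless symmetric matrices. The other two follow by permuting indices.

In this basis, $AS-SA$ has entries $(\lambda_j-\lambda_i)\tilde A_{ij}$. Given the $y_i$ and $U$, the entry $\tilde J_{ij}$ is centered with variance $(\lambda_j\tilde\Gamma_{ii}+\lambda_i\tilde\Gamma_{jj})/n$. Averaging over $U$ turns this into $(\lambda_i+\lambda_j)\operatorname{Tr}\Gamma/(nd)$.

The diagonal entries contribute $O(\delta^2)$ in total. Summing over $i\ne j$ and applying the Marchenko–Pastur theorem proves the claim. ∎

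**Step 1: The ridge.** Define
$$\Phi(\tau;a,b)=4\,\mathbb E\frac{a\tau^2+\gamma bs}{(s+\tau)^2},\qquad\text{so that}\qquad \partial_\tau\Phi=8(a\tau-\gamma b)\,\mathbb E\frac{s}{(s+\tau)^3}.$$
Thus $\Phi$ decreases up to $\tau^\star$ and increases afterwards, and $\Phi(\tau^\star;a,b)=\varphi_\gamma(a,b)$.

Lemma C.1 and (9) give $u=2\mu+o_P(\delta)$, and then $t_1/\delta^2\to h+r+q$. Lemma C.2 with $k_1=s$ and $k_2=1$ gives
$$t_2/\delta^2\to(4+2\gamma)h+2\gamma(r+q).$$
Hence $(\hat a,\hat b)/\delta^2\to(h,r+q)$. It follows that, in probability,
$$\Phi(\hat\tau;h,r+q)\to\min_{\varepsilon\le\tau\le1/\varepsilon}\Phi(\tau;h,r+q). \tag{10}$$
This also holds when $h=0$. If $r+q>0$, then $\hat\tau=1/\varepsilon$ with probability tending to one. Otherwise both sides vanish.

**Step 2: Linearization.** Let $\mathcal L_\tau M=SM+MS+\tau M$. The formula
$$\mathcal L_\tau^{-1}M=\int_0^\infty e^{-\tau t}e^{-tS}Me^{-tS}\,dt$$
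shows that $\|\mathcal L_\tau^{-1}M\|\le\|M\|/\tau$.

The following estimates hold on $\mathcal G$, uniformly in $\tau\in[\varepsilon,1/\varepsilon]$. By (5), $T-I=O(\delta)$. Expanding $TB_1T=B_0$ and using (9) gives
$$\mathcal L_\tau(T-I)=2\mu S+HS+SH+R+\tfrac\tau2uI+O(\delta^2).$$
Subtract $\mathcal L_\tau(\mu I+H)$ and put $Z_\tau=\mathcal L_\tau^{-1}(R-\tau H)$. Then
$$T-I-\mu I-H=Z_\tau+O(\delta^2+|u-2\mu|).$$

Let $F=N^{-1}\sum_{i>n}(y_iy_i^\top-I)$, with $F=0$ if $N=\infty$. Since $n/N=O(\delta^2)$, we have $V^2=I+F+O(\delta^2)$. Both $VT^2V$ and $\Sigma$ are $I+O(\delta)$, so
$$d_{\rm Aff}(VT^2V,\Sigma)=\|F+2Z_\tau\|_F+O\big(\sqrt d\,(\delta^2+|u-2\mu|)\big). \tag{11}$$

**Step 3: The error on $\mathcal G$.** Lemma C.2 and Proposition 3.3 give, in probability,
$$\frac{4\|Z_\tau\|_F^2}{\delta^2d}\to4\,\mathbb E\frac{h\tau^2+r(\lambda-\lambda')^2+q\gamma s}{(s+\tau)^2}\le\Phi(\tau;h,r+q).$$

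The matrix $F$ is centered and independent of $Z_\tau$. The conditional variance of $\langle F,Z_\tau\rangle$ is $O(\|Z_\tau\|_F^2/N)$, so $\langle F,Z_\tau\rangle=o_P(\delta^2d)$.

On $\mathcal G$, the matrices $F$, $Z_\tau$ and $\partial_\tau Z_\tau$ are $O(\delta)$. Both limits are therefore uniform in $\tau$, and they apply at $\hat\tau$.

Finally, $\mathbb E\|F\|_F^2\le\mathbb E|y|^4/N=(d^2+O(d))/N$. Combining (10), (11) and bounded convergence yields
$$\limsup\frac{\mathbb E[d_{\rm Aff}(\hat\Sigma^{\rm BWMF},\Sigma)^2\mathbf 1_{\mathcal G}]}{\delta^2d}\le\nu+\min_{\varepsilon\le\tau\le1/\varepsilon}\Phi(\tau;h,r+q). \tag{12}$$
If $\tau^\star\in[\varepsilon,1/\varepsilon]$, the minimum is at most $\Phi(\tau^\star;a,b)=\varphi_\gamma(a,b)$.

**Step 4: The complement, for Gaussian data.** Apply the triangle inequality through $V^2$ and $I$, together with (5). This bounds $d_{\rm Aff}(\hat\Sigma^{\rm BWMF},\Sigma)/(\delta\sqrt d)$ by a constant times
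$$1+(1+\|V^{-2}\|)\big(\|\Xi\|^2/n+\|V^2-I\|/\delta\big).$$
Each factor has bounded moments of every fixed order for large $d$. For $\|V^{-2}\|$, this follows from $N/d\to\infty$ and the tail bound
$$\mathbb P\Big(\|V^{-1}\|\ge \frac{eNt}{N-d+1}\Big)\le t^{-(N-d+1)},\qquad t\ge1$$
(Halko et al., 2011, Prop. 10.4). By Cauchy–Schwarz, $\mathcal G^c$ contributes $o(\delta^2d)$ to the MSE. ∎

## D. Proof of Theorem 3.2: Lower Bound

It suffices to treat $d_{\rm LE}$. Fix $\eta\in(0,1)$ and set
$$v=2(1-\eta)a\delta^2/d,\qquad \sigma^2=(1-\eta)b\delta^2,\qquad m=\lceil\eta d/\delta^2\rceil .$$

**The prior.** Let $H$ have independent $N(0,v)$ coordinates in a Frobenius-orthonormal basis of the symmetric matrices. Independently, let $\Omega\sim\operatorname{Wishart}_d(m,I/m)$. If $N=\infty$, take $\Omega=I$ instead. The model is
$$y\sim N(0,\Omega^{-1}),\qquad x=(I+H)y+e,\qquad e\sim N(0,\sigma^2I)\ \text{independent of }y .$$

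Let $\mathcal A$ be the event
$$\|H\|\le2\sqrt a\,\delta,\qquad \|H\|_F^2\le(1-\eta/2)a\delta^2d,\qquad \|\Omega-I\|\le L_\eta\delta .$$
For a large constant $L_\eta$, the standard norm bounds for Wigner and Wishart matrices give $\mathbb P(\mathcal A)\to1$.

On $\mathcal A$, whitening gives $E=H+O(\delta^2)$ and $\Gamma=\sigma^2I+O(\delta^3)$. Thus (1) holds for large $d$. Also,
$$\operatorname{Log}\Sigma=M+O(\delta^2),\qquad M:=2H-(\Omega-I).$$

**The Bayes error of $M$.** The likelihood factors into a function of $\Omega$ and a function of $H$. Their posteriors are therefore independent.

The posterior of $H$ is Gaussian with precision operator
$$\frac n{2\sigma^2}\mathcal L_0+\frac1v=\frac n{2\sigma^2}\mathcal L_{\tau_d},\qquad \tau_d=\frac{db}{na}\to\tau^\star .$$
The eigenvalues of $\mathcal L_0$ on symmetric matrices are $\lambda_i+\lambda_j$ for $i\le j$. Since $\|\Omega-I\|\to0$ in probability, the spectrum of $S$ still has the Marchenko–Pastur limit. The normalized Bayes error of $2H$ is thus
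$$\frac{8\sigma^2}{n\delta^2d}\,\mathbb E\sum_{i\le j}\frac1{\lambda_i+\lambda_j+\tau_d}\to4(1-\eta)\gamma b\,\mathbb E\frac1{s+\tau^\star}=(1-\eta)\varphi_\gamma(a,b).$$

For finite $N$, the posterior of $\Omega$ is Wishart with $m+N$ degrees of freedom and some scale matrix $Q$. Its total variance is
$$(m+N)\big[(\operatorname{Tr}Q)^2+\operatorname{Tr}Q^2\big]\ge\frac{(\operatorname{Tr}\mathbb E[\Omega\mid\text{data}])^2}{m+N}.$$
By Jensen's inequality, this has expectation at least $d^2/(m+N)$.

Every estimator $\hat M$ therefore satisfies
$$\frac{\mathbb E\|\hat M-M\|_F^2}{\delta^2d}\ge(1-\eta)\varphi_\gamma(a,b)+\frac{\nu}{1+\eta\nu}-o(1). \tag{13}$$

**Restriction to the class.** Choose a Frobenius ball about zero, of radius $O(\delta\sqrt d)$, that contains $\operatorname{Log}\Sigma$ on $\mathcal A$. Given $\hat\Sigma$, let $\hat M$ be the projection of $\operatorname{Log}\hat\Sigma$ onto this ball. On $\mathcal A$,
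$$\|\hat M-M\|_F\le d_{\rm LE}(\hat\Sigma,\Sigma)+O(\delta^2\sqrt d).$$
Since $\mathbb E\|M\|_F^4=O(\delta^4d^2)$, the event $\mathcal A^c$ contributes $o(1)$ to (13), uniformly over estimators. Hence (13) also bounds the normalized worst-case MSE on $\mathcal P(a,b)$ from below. Let $\eta\downarrow0$. ∎

## E. Proof of Corollary 3.4

The class contains $\mathcal P(a,1-a)$ for every $0<a<1$, which gives the lower bound.

For the upper bound, (12) applies with $h+r+q\le1$. As $\varepsilon\downarrow0$, the continuous functions $\min_{\varepsilon\le\tau\le1/\varepsilon}\Phi(\tau;a,b)$ decrease to $\varphi_\gamma(a,b)$. By Dini's theorem, the convergence is uniform on $\{a,b\ge0,\ a+b\le1\}$.

Taking $k=1$ in the identity between (7) and (8) gives $\psi(\gamma)\le2\gamma$. Jensen's inequality gives $\varphi_\gamma(a,b)\ge4\gamma ab/(2a+\gamma b)$. Letting $\gamma\to0$ and then $b=1-a\to1$ proves that $\psi(\gamma)\sim2\gamma$.

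For $\gamma>1$, put $p=1-1/\gamma$. The Marchenko–Pastur law satisfies $\mathbb E[\lambda^{-1};\lambda>0]=1/(\gamma(\gamma-1))$. When both eigenvalues are positive, $1/s\le\frac14(1/\lambda+1/\lambda')$. It follows that
$$\tfrac14\varphi_\gamma(a,b)\le ap^2+\gamma b\,\mathbb E[s^{-1};s>0]\le ap^2+b\Big(\frac2\gamma+\frac1{2\gamma(\gamma-1)}\Big).$$
For $\gamma\ge4$, the last bracket is at most $13/24$, while $p^2\ge9/16$. The maximum is therefore at $a=1$ and equals $4p^2$. ∎

## F. Proof of Theorem 3.5

Use the prior of Appendix D with $\Omega=I$. With probability tending to one, the model is in $\mathcal P(a,b)$ and
$$S_0-S_1=\mathcal L_0H+J+O(\delta^2),\qquad \operatorname{Log}\Sigma=2H+O(\delta^2).$$

Condition on the surrogate samples. Then $H$ and $J$ are independent centered Gaussians, with covariance operators $v\,\mathrm{Id}$ and $(2\sigma^2/n)\mathcal L_0=v\tau_d\mathcal L_0$. In an eigenbasis of $\mathcal L_0$, the matrix
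$$W=k(S)[\mathcal L_0H+J]-2H$$
therefore has independent centered coordinates. Their variances are
$$v\big[(k_{ij}s_{ij}-2)^2+\tau_dk_{ij}^2s_{ij}\big],\qquad i\le j,$$
where $k_{ij}=k(\lambda_i,\lambda_j)$ and $s_{ij}=\lambda_i+\lambda_j$.

By Chebyshev's inequality, $\|W\|_F^2/(\delta^2d)$ converges in probability to $1-\eta$ times the right side of (7). Shifting a centered Gaussian by $G$ cannot increase the probability of a centered ball (Anderson, 1955). The normalized loss thus exceeds any smaller level with probability tending to one. Letting $\eta\downarrow0$ proves (7).

Formula (8) follows from the identity
$$(ks-2)^2+\tau k^2s=\frac{4\tau}{s+\tau}+s(s+\tau)\Big(k-\frac2{s+\tau}\Big)^2 .$$

For the last claim, fix a nondegenerate compact interval $\mathcal J\subset(0,\infty)$ on which the Marchenko–Pastur density is positive. Normalize the log-Euclidean and affine-invariant kernels by taking $\beta=1+\theta$. As $\theta$ ranges over $[0,\infty]$, they form compact families of positive continuous functions on $\mathcal J^2$. The value $\theta=\infty$ gives the Euclidean kernel. Their scalar multiples therefore form a closed subset of $L^2(\mathcal J^2)$.

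This set does not contain $2/(s+\tau)$ for any $\tau\ge0$. Indeed, that function is not constant, and equality on the diagonal would force $\beta=1$ and $\theta=\tau/2$. Off the diagonal, the logarithmic and geometric means are strictly smaller than the arithmetic mean.

The distance from $2/(s+\tau)$ to the set is thus positive. Taking $\tau=\tau^\star$ and $\tau=0$ gives the two uniform bounds. ∎
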